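# A Sharp Threshold for the Proximity Operator of the $\ell_1$ over $\ell_2$ Function and Its Powers on a Box

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shen and Song showed that the nonzero proximal points of $h(x)=\|x\|_1/\|x\|_2$ lie, up to symmetry, in a list with at most one candidate per support size. We determine how far a short candidate list survives under bound constraints. Consider a bounded box containing the origin, and call the ratio of its largest to its smallest nonzero endpoint magnitude its *spread*. If the spread is at most $4/3$, then $O(n^2)$ explicit candidates contain every proximal point. For each $\kappa>4/3$, boxes of spread at most $\kappa$ admit exponentially many inequivalent proximal points of one support size, and locating a proximal point within $\ell_\infty$ distance $1/3$ is NP-hard. For every fixed rational $p\in(0,2)$, the power $h^p$ passes from polynomial-time solvability to NP-hardness at

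$$\kappa_p=\frac{2+2\sqrt{2-p}}{2+\sqrt{2-p}}.$$

At spread $\kappa_p+\delta$, where $0\le\delta\le1/12$, the largest possible number of proximal points is $2^{\Theta(\delta n)}$ up to polynomial factors. For rational data, all of them can be computed in time $2^{O(\delta n)}$ times a polynomial. For $\delta>0$, this order of the exponent is optimal under the exponential time hypothesis.

## 1 Introduction

For $0<p<2$ and $a\in[0,1]$, let

$$h_p(x)=\begin{cases}\bigl(\|x\|_1/\|x\|_2\bigr)^p,&x\ne0,\\ a,&x=0.\end{cases}$$

The case $p=1$ is the usual scale-invariant sparsity penalty. Because it does not control the size of $x$, it is often combined with bounds on the entries [10].

Let $\Omega=\prod_{i=1}^n[l_i,u_i]\ne\{0\}$ be a bounded box with $l_i\le0\le u_i$. Every box in this paper is of this kind. For $y\in\mathbb R^n$ and $\mu>0$, we study

$$\operatorname{prox}^{\Omega}_{\mu h_p}(y):=\operatorname*{argmin}_{x\in\Omega}\ \frac12\|x-y\|_2^2+\mu h_p(x).\tag{1.1}$$

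This set is nonempty by lower semicontinuity, and its elements are called proximal points. The *spread* of $\Omega$ is the ratio of the largest to the smallest nonzero number among $|l_1|,u_1,\dots,|l_n|,u_n$.

Without bounds, the operator is well understood for $p=1$. Tao [12] obtained a formula in terms of the unknown support size, and Tao and Zhang [13] treated nonnegativity constraints. Jia, Prater-Bennette and Shen [9] used scale invariance to pass to the sphere. Shen and Song [11] proved that each support size contributes at most one sorted candidate, determined by a quartic, and obtained an $O(n\log n)$ algorithm. A box destroys the radial reduction behind that result, and unequal bounds also destroy the ordering of the coordinates.

On the negative side, Tao, Zhang and Zhao [14] proved that $\ell_1/\ell_2$ minimization is strongly NP-hard when a sensing matrix is part of the input. Problem (1.1) has no such matrix in which to encode an instance. A closer analogue is the maximization of sample variance over a box. Ferson et al. [7] proved that problem NP-hard, and its exact algorithms fix most coordinates by testing single-coordinate changes; see [3]. We borrow this device. We also use the familiar enumeration of the cells of an arrangement for low-rank binary problems [1].

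Our starting point is that $h_p$ depends only on the pair $(\|x\|_1,\|x\|_2^2)$. Raising a coordinate from $0$ to a bound $b$ moves this pair in the direction $(1,b)$. The curvature in that direction turns from negative to positive when $b\|x\|_1/\|x\|_2^2$ passes through

$$\kappa_p:=\frac{2+2\sqrt{2-p}}{2+\sqrt{2-p}}\in(1,\sqrt2),\qquad \kappa_1=\frac43 .\tag{1.2}$$

We show that this number separates the tractable boxes from the intractable ones.

Throughout, $p=r/s\in(0,2)$ is a fixed rational number, with $r,s$ positive integers, and $n\ge2$. All constants, including those in $O(\cdot)$, depend only on $p$. For boxes of spread at most $\kappa$, put

$$\delta:=\min\bigl\{\max\{\kappa-\kappa_p,0\},\ 1/12\bigr\}.\tag{1.3}$$

We prove three results.

1. All proximal points lie in an explicit family of at most $n^C2^{C\delta n}$ candidates. For $p\le1$ and $\kappa\le\kappa_p$, a family of size $O(n^2)$ suffices (Theorem 3.5).
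2. For rational data, the whole set (1.1) is computable in time $2^{O(\delta n)}$ times a polynomial. In particular, the time is polynomial up to and including spread $\kappa_p$ (Theorem 4.1).
3. For every $\kappa>\kappa_p$, there are instances with at least $2^{c\delta n}/(4n^6)$ proximal points of the same support size, no two related by a signed permutation. Finding one proximal point is NP-hard, and the order $\delta n$ of the exponent is optimal under the exponential time hypothesis (Theorem 5.3).

The count in the third result is unconditional. Above the threshold, it rules out any polynomial-size list containing all proximal points up to symmetry, such as the list in [11].

Section 2 derives the curvature formula. Section 3 constructs the candidates, and Section 4 turns them into algorithms. Section 5 proves the lower bounds.

## 2 Proximity operator via linearization of the ratio

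We first remove the signs and then split the objective into a separable quadratic and a two-dimensional remainder.

Dividing $x$, $y$ and $\Omega$ by a positive number, and $\mu$ by its square, gives an equivalent problem. We therefore assume that the smallest nonzero endpoint magnitude is $1$. On the closed orthant with signs $\sigma\in\{\pm1\}^n$, reflection turns (1.1) into

$$\min_{0\le x\le b}Q(x),\qquad Q(x):=\frac12\|x-z\|_2^2+\mu h_p(x).\tag{2.1}$$

Here $z_i=\sigma_iy_i$, while $b_i=u_i$ if $\sigma_i=1$ and $b_i=-l_i$ otherwise. We delete coordinates with $b_i=0$, so that $1\le b_i\le\kappa$.

A proximal point solves (2.1) in every orthant that contains it. We fix one orthant with $z=|y|$ and call it *aligned*. A coordinate is *saturated* if $x_i=b_i$ and *fractional* if $0<x_i<b_i$.

The *moments* of a nonzero $x\ge0$ are $A=\sum_ix_i$ and $B=\sum_ix_i^2$. Thus $h_p(x)=\phi(A,B)$, where $\phi(A,B):=A^pB^{-p/2}$. With any positive pair $(A,B)$, associate

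$$t:=\frac{\mu p\,\phi(A,B)}{A},\qquad \lambda:=1-\frac{tA}{B},\tag{2.2}$$

and

$$g_i(\xi):=\frac\lambda2\xi^2+(t-z_i)\xi,\qquad \gamma_i:=\frac{g_i(b_i)}{b_i}=t+\frac{\lambda b_i}{2}-z_i.\tag{2.3}$$

We also need the companion of $\kappa_p$,

$$\kappa_p^-:=\frac{2-2\sqrt{2-p}}{2-\sqrt{2-p}}<1.$$

It satisfies $\kappa_p^-\kappa_p=4(p-1)/(p+2)<1$, and $\kappa_p^-\le0$ when $p\le1$.

**Proposition 2.1.** *Fix a positive pair $(A,B)$. There is a number $K$ such that every nonzero $x'\in[0,b]$, with moments $(A',B')$, satisfies*

$$Q(x')=K+\sum_ig_i(x_i')+\mu R,\tag{2.4}$$

*where $R=\phi(A',B')-\phi(A,B)-\nabla\phi(A,B)\cdot(A'-A,B'-B)$. If $(A',B')=(A+\alpha,B+\alpha\beta)$, then*

$$R=\int_0^\alpha(\alpha-\tau)\,H(A+\tau,B+\tau\beta;\beta)\,d\tau,\tag{2.5}$$

*where*

$$H(A,B;\beta):=\frac{p(p+2)\phi(A,B)}{4A^2B^2}\,(\beta A-\kappa_p^-B)(\beta A-\kappa_pB).\tag{2.6}$$

*Proof.* We have $\mu\nabla\phi(A,B)=(t,(\lambda-1)/2)$. Expanding the square in (2.1) gives (2.4). With $\vartheta=\beta A/B$, the second derivative of $\phi$ in the direction $(1,\beta)$ is

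$$\frac{p\,\phi}{A^2}\left(p-1-p\vartheta+\frac{p+2}{4}\vartheta^2\right).$$

The quadratic has roots $\kappa_p^-$ and $\kappa_p$, so this derivative equals $H$. Taylor's formula gives (2.5). ∎

In Section 3, $(A,B)$ will be the moments of a nonzero minimizer $x$ of (2.1). Then $\partial_iQ(x)=g_i'(x_i)$.

A *flip* changes one coordinate from $0$ to $b_i$ or from $b_i$ to $0$. It has $\beta=b_i$ and changes the sum in (2.4) by $b_i\gamma_i$ or $-b_i\gamma_i$, respectively. Hence, if a flip of a minimizer leads to a nonzero point and has $R<0$, then

$$x_i=0\ \Rightarrow\ \gamma_i>0,\qquad x_i=b_i\ \Rightarrow\ \gamma_i<0.\tag{2.7}$$

The value of such a coordinate is decided by the side of a line on which the point $(b_i,z_i)$ lies.

## 3 Structural characterization

Half-planes now take the role played by sorted prefixes in [11]. For a given orthant, consider the lines

$$t=z_i,\qquad t+\lambda b_i=z_i,\qquad \lambda=0\tag{3.1}$$

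in the $(t,\lambda)$-plane. They determine $O(n^2)$ open cells. On each cell, the sets

$$U=\{i:z_i>t+\lambda b_i\},\qquad F=\{i:z_i>t\}\setminus U$$

are constant. Let $\mathcal U$ be the family of the sets $U$. It contains every set of the form $\{i:z_i>t'+\lambda'b_i\}$, as one sees by slightly increasing $t'$ and then perturbing into an open cell. In particular, $\{i:\gamma_i<\Gamma\}\in\mathcal U$ for every real $\Gamma$.

We distinguish two cases according to the sign of $\lambda$. The first requires no assumption on the spread.

**Lemma 3.1.** *The nonzero proximal points with $\lambda>0$ lie in the aligned orthant. They belong to an explicit family with $O(1)$ members per cell of (3.1).*

*Proof.* The first-order conditions give

$$x_i=\min\{b_i,\max\{0,(z_i-t)/\lambda\}\}.\tag{3.2}$$

Thus $x_i>0$ implies $z_i>t>0$, and $x$ lies in the aligned orthant. In that orthant, choose a cell whose closure contains $(t,\lambda)$. Then $x_i=b_i$ on $U$, $x_i=(z_i-t)/\lambda$ on $F$, and $x_i=0$ elsewhere. If $F=\emptyset$, this determines $x$.

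Otherwise, put

$$A_U=\sum_Ub_i,\quad B_U=\sum_Ub_i^2,\quad S_1=\sum_Fz_i>0,\quad S_2=\sum_Fz_i^2>0,$$

and let $L(t)=S_1-|F|t$ and $P(t)=S_2-2S_1t+|F|t^2$. Then

$$A=A_U+L(t)/\lambda,\qquad B=B_U+P(t)/\lambda^2.\tag{3.3}$$

*The case $p=1$.* Write $D(t)=\mu^2-B_Ut^2$ and $E(t)=\mu^2-A_Ut^3$. Equations (2.2) and (3.3) give

$$\lambda^2D=t^2P,\qquad \lambda E=\mu^2\lambda^2+t^3L.\tag{3.4}$$

Multiplying the second equation by $D$ and using the first gives $\lambda DE=t^2(\mu^2P+tLD)$. Squaring and using the first equation again yields

$$\Psi(t):=PDE^2-t^2(\mu^2P+tLD)^2=0.\tag{3.5}$$

This polynomial has degree at most ten, and $\Psi(0)=\mu^6S_2\ne0$. For each root, the second equation in (3.4) leaves at most two values of $\lambda$.

*The case $p\ne1$.* Suppose first that $U=\emptyset$ and $z$ is constant on $F$. Then $x$ is constant on $F$, with value $B/A$. The relations $\lambda x_i=z_i-t$ and $t=(1-\lambda)B/A$ give $x_i=z_i$ on $F$, so there is one candidate.

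In all other cases, substitute (3.3) into (2.2). The pair $(t,\lambda)$ is a common zero of the polynomials

$$\begin{aligned}G_1&:=\lambda^2\bigl[(1-\lambda)B-tA\bigr]\\&\phantom{:}=|F|t^2-\bigl[\lambda^2A_U+(2-\lambda)S_1\bigr]t+(1-\lambda)(\lambda^2B_U+S_2),\\ G_2&:=\lambda^{4s+2r}\bigl[(1-\lambda)^{2s}B^{2s+r}-(\mu p)^{2s}A^{2r}\bigr].\end{aligned}$$

Near $\lambda=1$, the quadratic $G_1$ has two analytic roots $t_0(\lambda)$ and $t_1(\lambda)$, with $t_0(1)=0$ and $t_1(1)=(A_U+S_1)/|F|>0$.

On the first branch, $A=A_U+S_1>0$ at $\lambda=1$, so $G_2\ne0$ there. On the second branch, $B=B_U+\sum_F(z_i-t_1(1))^2>0$ at $\lambda=1$, and $A=(1-\lambda)B/t_1$. The two terms of $G_2$ therefore vanish to the different orders $2s$ and $2r$.

Hence $G_2$ vanishes identically on neither branch. The resultant of $G_1$ and $G_2$ with respect to $t$ is a nonzero constant times $G_2(t_0(\lambda),\lambda)\,G_2(t_1(\lambda),\lambda)$ near $\lambda=1$. It is therefore a nonzero polynomial in $\lambda$ of bounded degree. Each of its roots leaves at most two values of $t$. ∎

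When $p=1$ and $U=\emptyset$, equation (3.5) reduces to $\mu^2P=t^2(S_2-tS_1)^2$, a quartic as in [11].

We turn to the case in which every $g_i$ is concave.

**Lemma 3.2.** *A nonzero minimizer of (2.1) with $\lambda\le0$ has at most one fractional coordinate, and so lies on an edge of $[0,b]$. The minimizers on any given edge belong to an explicit set of $O(1)$ points.*

*Proof.* Suppose $x_i$ and $x_j$ are fractional. They are stationary points of the concave functions $g_i$ and $g_j$, so changing them cannot increase the sum in (2.4).

Choose $\beta\ne x_i+x_j$ with $\kappa_p^-<\beta A/B<\kappa_p$. Let $\alpha\ne0$ be small and have the sign of $\beta-x_i-x_j$. There is a pair close to $(x_i,x_j)$ with sum $x_i+x_j+\alpha$ and squared difference

$$(x_i-x_j)^2+2\alpha(\beta-x_i-x_j)-\alpha^2>0.$$

Substituting this pair keeps the point feasible and changes the moments by $(\alpha,\alpha\beta)$. By (2.5) and (2.6), $R<0$, which contradicts minimality.

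On an edge with free coordinate $x_j=\xi$, write $A=A'+\xi$ and $B=B'+\xi^2$. Stationarity in the interior of the edge means

$$\xi-z_j+\mu pA^{p-1}B^{-1-p/2}(B'-A'\xi)=0.$$

Consequently,

$$\bigl[(\xi-z_j)A\bigr]^{2s}B^{2s+r}-\bigl[\mu p(B'-A'\xi)\bigr]^{2s}A^{2r}=0.\tag{3.6}$$

This polynomial in $\xi$ is monic of degree $8s+2r$. Its real roots and the two endpoints form the required set. ∎

It remains to decide which edges must be examined. For $p\le1$ and spread at most $\kappa_p$, the answer is especially simple.

**Lemma 3.3.** *Let $p\le1$ and $\kappa\le\kappa_p$. Let $x$ minimize (2.1), with $\lambda\le0$ and at least two nonzero entries. Then $x$ is a vertex of $[0,b]$, its support is $\{i:\gamma_i<0\}$, and $z_i>0$ on that support.*

*Proof.* A nonzero vertex has moments with $B'\ge A'$. For $0<\beta\le\kappa_p$ and $\tau>0$, it follows that

$$\beta(A'+\tau)-\kappa_p(B'+\beta\tau)\le(\beta-\kappa_p)A'-(\kappa_p-1)\beta\tau<0.$$

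Since $\kappa_p^-\le0$, the function $\phi$ is strictly concave on the ray from $(A',B')$ in the direction $(1,\beta)$.

If $x_j$ were fractional, setting it to zero would give a nonzero vertex, by Lemma 3.2. The preceding observation with $\beta=x_j$ gives $R<0$ for this change, while $g_j(0)\le g_j(x_j)$. This is impossible, so $x$ is a vertex.

The same observation gives $R<0$ for every flip, and (2.7) identifies the support. On the support, $B\ge A$ and $b_i<2$ give

$$z_i>t+\frac{\lambda b_i}{2}>t\left(1-\frac{b_iA}{2B}\right)>0.\qquad∎$$

For $p>1$, a small fractional coordinate may remain. For $\kappa>\kappa_p$, some flips may have positive curvature. The next lemma confines both effects to $O(1+\delta n)$ coordinates. Put $\omega=(\kappa_p-1)/2$, and call an index *heavy* if $b_i>1+\omega$.

**Lemma 3.4.** *There are constants $\delta_0\in(0,1/12)$, $A_*$ and $C_*$ with the following property. Suppose $\delta\le\delta_0$, and let $x$ minimize (2.1) with $\lambda\le0$ and $A\ge A_*$.*

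*(i) Every saturated coordinate has $z_i>0$.*

*(ii) There are $U\in\mathcal U$ and a set $V$ with $|V|\le C_*(1+\delta n)$ such that a nonfractional coordinate $i\notin V$ is saturated exactly when $i\in U$. The set $V$ is empty or consists of the heavy indices of a member of $\mathcal U$.*

*Proof.* Fix $\bar\kappa\in(\kappa_p,3/2]$ with $\kappa_p^-\bar\kappa<1$. We require $\delta_0\le\bar\kappa-\kappa_p$ and $A_*\ge4$, and impose further conditions below.

*Step 1: curvature bounds.* Consider either setting one saturated coordinate to zero, or saturating a nonempty set of zero coordinates whose bounds sum to at most $A$. The moments change by $(\alpha,\alpha\beta)$, where $-3/2\le\alpha\le A$ and $1\le\beta\le\kappa_p+\delta$.

The old and the new point each have at most one entry in $(0,1)$. Every pair $(\tilde A,\tilde B)=(A+\tau,B+\tau\beta)$ on the segment between their moments therefore satisfies

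$$A/2\le\tilde A\le2A,\qquad \tilde A-\tfrac14\le\tilde B\le\bar\kappa\tilde A.$$

In particular, $\beta\tilde A-\kappa_p^-\tilde B$ lies between two positive constant multiples of $A$. By (2.6), there are constants $c_1,c_2>0$, independent of $\delta_0$ and $A_*$, such that

$$H(\tilde A,\tilde B;\beta)=\chi(\tau)\,A^{p/2-3}\,\Lambda(\tau),\qquad c_1\le\chi(\tau)\le c_2,\tag{3.7}$$

where $\Lambda(\tau)=\beta\tilde A-\kappa_p\tilde B$.

Let $k$ be the number of saturated heavy coordinates. Since $B-A=\sum_ix_i(x_i-1)\ge\omega k-1/4$, we have

$$\Lambda(\tau)\le(\beta-\kappa_p)A-\omega k+1-2\omega\beta\tau.\tag{3.8}$$

*Step 2: single flips.* Put $\Theta=\delta A+2$ and $\Gamma=\mu c_2A^{p/2-3}\Theta$. For a flip, $2\omega\beta|\tau|\le\frac94(\sqrt2-1)<1$. Hence

$$\Lambda(\tau)<(b_i-\kappa_p)A-\omega k+2\le\Theta-\omega k.\tag{3.9}$$

If $i$ is not heavy, then $b_i-\kappa_p\le-\omega$. Taking $A_*\ge2/\omega$ makes $\Lambda$ negative, so (2.7) holds for every nonfractional index that is not heavy.

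For any saturated $i$, minimality, (3.7) and (3.9) give $b_i\gamma_i\le\mu R\le\Gamma b_i^2/2$. Therefore

$$x_i=b_i\quad\Longrightarrow\quad\gamma_i<\Gamma.\tag{3.10}$$

Since $A/B\le16/15$ and $b_i\le3/2$, we have $t+\lambda b_i/2>t/5$. Also,

$$t\ge\tfrac23\mu pA^{p/2-1},\qquad \Gamma\le\mu c_2A^{p/2-2}.$$

Thus $\Gamma<t/5$ when $A_*$ is large enough. Together with (3.10), this proves (i).

*Step 3: simultaneous additions.* Let $J_0=\{i:x_i=0,\ \gamma_i<\Gamma\}$. Saturate a nonempty subset of $J_0$ whose bounds sum to $\alpha\le A$. By (3.8), $\Lambda(\tau)\le\Theta-2\omega\tau$ for $0\le\tau\le\alpha$. Minimality and (2.5) give

$$0\le\alpha\Gamma+\mu A^{p/2-3}\left(\frac{c_2\Theta\alpha^2}{2}-\frac{c_1\omega\alpha^3}{3}\right).$$

As $\alpha\ge1$, it follows that $\alpha\le C_1\Theta$, where $C_1=9c_2/(2c_1\omega)$.

Take $\delta_0\le1/(2C_1)$ and $A_*\ge4C_1+4$, so that $C_1\Theta+2\le A$. If the bounds in $J_0$ summed to more than $C_1\Theta$, adding them one at a time would produce a subset with sum in $(C_1\Theta,C_1\Theta+2]$. We have just excluded this. Hence $|J_0|\le C_1\Theta$.

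*Step 4: the exceptional set.* Let $U=\{i:\gamma_i<0\}$. If $\omega k\ge\Theta$, then (3.9) gives (2.7) for every flip, and we take $V=\emptyset$.

Otherwise, let $V$ consist of the heavy indices with $\gamma_i<\Gamma$. Each of them is saturated, fractional or in $J_0$, so

$$|V|\le\Theta/\omega+1+C_1\Theta=O(1+\delta n).$$

A heavy index outside $V$ is not in $U$, and by (3.10) it is not saturated. Step 2 covers the indices that are not heavy. This proves (ii). ∎

We can now assemble the candidates.

**Theorem 3.5.** *Let $\Omega$ have spread at most $\kappa$, and define $\delta$ by (1.3).*

*(i) The set (1.1) is contained in an explicit family of at most $n^C2^{C\delta n}$ points.*

*(ii) If $p\le1$ and $\kappa\le\kappa_p$, a family of $O(n^2)$ points suffices.*

*Proof.* Include the origin and the $O(n^2)$ candidates of Lemma 3.1. Only nonzero proximal points with $\lambda\le0$ remain. By Lemma 3.2, it is enough to list edges that contain them.

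If $\delta>\delta_0$, list every edge in every orthant. There are at most $n4^n\le n2^{2\delta n/\delta_0}$ of these.

Suppose $\delta\le\delta_0$. A point with $A<A_*$ has at most $A_*+1$ nonzero entries, and $n^{O(1)}$ edges cover all such points. A point with $A\ge A_*$ lies, by Lemma 3.4(i), in one of the $n+1$ orthants that differ from the aligned one in at most one sign. In each of these orthants, enumerate:

- the $O(n^4)$ pairs $(U,V)$ allowed by Lemma 3.4(ii);
- the subset of $V$ that is saturated;
- the free coordinate of the edge.

This gives $n^{O(1)}2^{O(\delta n)}$ edges and proves (i).

For (ii), consider a proximal point whose only nonzero entry is $x_i$. Since $h_p=1\ge a$ on the punctured coordinate axis, that entry is the projection of $y_i$ onto $[l_i,u_i]$. This gives at most $n$ candidates. By Lemma 3.3, every other nonzero proximal point with $\lambda\le0$ is a vertex in the aligned orthant with support in $\mathcal U$. ∎

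**Remark 3.6.** The count includes all signed permutations. Unconstrained proximal points satisfy $\|x\|_2\le\|y\|_2$, so a large cube recovers the unconstrained problem. For $p=1$, formula (3.2) and Lemma 3.3 then show that equal data magnitudes receive equal output magnitudes, except at one-sparse points. The permutation expansion in [11] therefore adds at most $n-1$ points.

## 4 Algorithms and complexity

The proof of Theorem 3.5 gives the following procedure.

**Algorithm 1** (all proximal points on a box).

1. Normalize the endpoints and start a list containing the origin.
2. For each cell of (3.1) in the aligned orthant, append the candidates of Lemma 3.1.
3. If $p\le1$ and $\kappa\le\kappa_p$, append the one-sparse candidates and the aligned vertices with support in $\mathcal U$. Otherwise, append the endpoints and the solutions of (3.6) on each edge listed in the proof of Theorem 3.5(i).
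4. Discard infeasible points, and return all remaining points of least objective value.

**Theorem 4.1.** *Let $\Omega$ have spread at most $\kappa$.*

*(i) For rational data of bit length $\mathcal L$, the set (1.1) can be computed exactly, with real algebraic coordinates, in time $2^{O(\delta n)}\mathcal L^{O(1)}$.*

*(ii) Let $p=1$ and $\kappa\le4/3$. Count arithmetic operations, comparisons and the solution of a polynomial equation of bounded degree at unit cost. Then $O(n^2)$ operations produce the optimal value and a list of constant-size records describing all proximal points, possibly with repetitions. A point is recovered from its record in $O(n)$ operations.*

*Proof.* Every candidate is defined by polynomials of bounded degree whose coefficients have bit length $\mathcal L^{O(1)}$. Its coordinates lie in a common number field of bounded degree. Since $p$ is rational, its objective value also has bounded degree and polynomial bit length. Root isolation, feasibility tests and pairwise comparisons of such numbers take polynomial time [2]. Theorem 3.5 now gives (i).

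For (ii), merge coincident lines in (3.1). An arrangement of $O(n)$ lines, with all its incidences, can be built in $O(n^2)$ operations [6]. Traverse adjacent cells while maintaining the sums of

$$1,\quad b_i,\quad b_i^2,\quad z_i,\quad z_i^2,\quad b_iz_i$$

over $U$ and over $\{i:z_i>t\}$. Once the contribution of each line is precomputed, crossing it costs $O(1)$.

These sums determine (3.4), (3.5) and the objective values of the candidates in a cell. Retain a solution $(t,\lambda)$ only if $\lambda>0$ and it lies in the closure of its cell. This test keeps every point required by Lemma 3.1, and it guarantees feasibility through (3.2). Its cost is proportional to the number of edges of the cell, hence $O(n^2)$ in total.

The same sums evaluate the vertex candidates, and the one-sparse candidates cost $O(n)$ in total. A record consists of a candidate type together with an index or a point of the $(t,\lambda)$-plane. ∎

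## 5 Limits of further improvement

We now show that the threshold and the order of the exponent are sharp. The construction uses many coordinates forced to equal $1$, which keep $B/A$ close to $1$. Against this background, coordinates with bounds above $\kappa_p$ move the moments in directions of positive curvature. The remainder $R$ then penalizes deviation from a prescribed subset sum.

A small instance displays the mechanism.

**Example 5.1.** Let $p=1$, $\mu=32$ and $\Omega=[0,b]\subset\mathbb R^{12}$. The first eight coordinates have $(b_i,y_i)=(1,30)$, and the last four have $(b_i,y_i)=(2,3)$.

We have $Q(x)-\frac12\|y\|_2^2\ge-\|y\|_2\|x\|_2$. Comparison with $(\mathbf 1_8,0)$ shows that a minimizer has $\|x\|_2>1.7$. Its first eight partial derivatives are then below $1+32/1.7-30<0$, so those coordinates equal $1$.

On this face, $A\ge8$ and $8+x_i^2\le B\le24$ for $i>8$. Therefore

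$$\partial_i^2Q=1+\frac{32}{B^{3/2}}\left(-2x_i-A+\frac{3Ax_i^2}{B}\right)\le1-\frac{128}{24^{3/2}}<0.$$

Each of the last four coordinates is thus $0$ or $2$. If $j$ of them equal $2$, the objective is a constant plus $32(8+2j)/\sqrt{8+4j}-4j$:

| $j$ | 0 | 1 | 2 | 3 | 4 |
|---|---|---|---|---|---|
| value | 90.51 | 88.38 | 88 | 88.18 | 88.51 |

There are exactly six proximal points, each selecting two of four indistinguishable coordinates.

For the general construction, let $\kappa=\kappa_p+\delta$ with $0<\delta\le1/12$, so that $\kappa<3/2$. Take positive integers $w_1,\dots,w_N$ with sum $W$, and integer targets

$$1\le k\le N,\qquad 0\le T_1\le W,\qquad 0\le T_2\le W^2.$$

For a small constant $c_0\in(0,1)$, choose an integer $M$ and a number $\varepsilon$ with

$$M\ge\frac{N}{c_0\delta},\qquad 0<\varepsilon\le\frac{c_0\delta}{W^2}.\tag{5.1}$$

Set $n=M+N$ and $\mu=4M^{1-p/2}/p$. Define the reference pair

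$$A_0=M+k\kappa-\varepsilon T_1,\qquad B_0=M+k\kappa^2-2\kappa\varepsilon T_1+\varepsilon^2T_2,$$

and let $t_0,\lambda_0$ be its parameters (2.2).

There are $M$ *background* coordinates, with $b_i=1$ and $y_i=40/p$. The other $N$ coordinates are *items*, with

$$b_i=\kappa-\varepsilon w_i\in(1,\kappa),\qquad y_i=t_0+\lambda_0b_i/2.\tag{5.2}$$

The box may be either $[0,b]$ or $[-b,b]$. For a set $I$ of items, let $x_I$ equal $1$ on the background, $b_i$ on $I$, and $0$ elsewhere. Put

$$e_0=|I|-k,\qquad e_1=\sum_Iw_i-T_1,\qquad e_2=\sum_Iw_i^2-T_2,\qquad \Delta=\frac{(\kappa_p-1)\delta\varepsilon^2}{4M}.$$

**Lemma 5.2.** *If $c_0$ is sufficiently small, depending only on $p$, the following statements hold.*

*(i) The item data $y_i$ in (5.2) lie in $[1,3]$. Every proximal point has the form $x_I$. This remains true if these $y_i$ are replaced by arbitrary numbers in $(0,4]$.*

*(ii) For the data (5.2), there is a number $Q_0$ such that*

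$$\begin{aligned}Q(x_I)&\ge Q_0+\Delta&&\text{if }(e_0,e_1)\ne(0,0),\\ Q_0\le Q(x_I)&\le Q_0+\Delta/2&&\text{if }(e_0,e_1)=(0,0).\end{aligned}$$

*Moreover, $Q(x_I)=Q_0$ exactly when $e_0=e_1=e_2=0$.*

*Proof.* Let $\eta=N/M$, so that $1/M\le\eta\le c_0\delta$. The square $\mathcal S=[M,M+3N]^2$ contains $(A_0,B_0)$. It also contains the moments of every point of $[0,b]$ with saturated background. Uniformly on $\mathcal S$, homogeneity of $\phi$ gives

$$t=4+O(\eta),\quad \lambda=-3+O(\eta),\quad \frac{\mu p\,\phi}{A^2}=\frac{4+O(\eta)}{M},\quad \mu\nabla^2\phi=O(1/M).\tag{5.3}$$

In particular, the item data are $4-\frac32b_i+O(\eta)\in[1,3]$.

Now allow any item data in $(0,4]$, and let $x$ be a proximal point. Since $y>0$, we have $x\ge0$ for either box. Comparison with $x_\emptyset$ gives

$$-\frac{40}{p}\|x\|_1\le Q(x)-\frac12\|y\|_2^2\le M\left(\frac12+\frac4p-\frac{40}{p}\right).$$

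Hence $A=\|x\|_1\ge M/2$. As $h_p(x)\le n^{p/2}\le(2M)^{p/2}$, the parameter $t$ of $x$ is at most $16$. For a background coordinate,

$$\partial_iQ(x)=\lambda x_i+t-40/p\le17-40/p<0.$$

The background is therefore saturated. On that face, every item coordinate satisfies

$$\partial_i^2Q=\lambda+\mu H(A,B;2x_i)=-3+O(\eta)<0,$$

so it cannot be fractional. This proves (i).

For (ii), apply Proposition 2.1 at $(A_0,B_0)$. By (5.2), every item has $g_i(0)=g_i(b_i)=0$. Thus $Q(x_I)=Q_0+\mu R$, with $Q_0$ independent of $I$. The moments of $x_I$ satisfy

$$\alpha:=A_I-A_0=\kappa e_0-\varepsilon e_1,\qquad B_I-B_0=\kappa\alpha-\kappa\varepsilon e_1+\varepsilon^2e_2,$$

where $|e_1|\le W$ and $|e_2|\le W^2$. When $\alpha\ne0$, write $\beta=(B_I-B_0)/\alpha$.

- If $e_0\ne0$, then $|\alpha|\ge1$ and $\beta\ge\kappa-2\varepsilon W\ge\kappa-2c_0\delta$.
- If $e_0=0$ and $e_1\ne0$, then $|\alpha|\ge\varepsilon$ and $\beta=2\kappa-\varepsilon e_2/e_1\ge\kappa$.

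In both cases, for small $c_0$ and all $(A,B)\in\mathcal S$,

$$\frac{\beta A}{B}\ge\frac{\kappa-2c_0\delta}{1+3c_0\delta}\ge\kappa_p+\frac\delta2.$$

Using (2.6), (5.3) and $\kappa_p^-<1$, we obtain

$$\mu H(A,B;\beta)\ge\frac2M\cdot\frac12\cdot(\kappa_p-1)\cdot\frac\delta2.$$

Formula (2.5) now gives $\mu R\ge\Delta$.

Finally, suppose $e_0=e_1=0$. Then $A_I=A_0$ and $B_I-B_0=\varepsilon^2e_2$. Since $\phi$ is strictly convex in $B$, we have $R\ge0$, with equality exactly when $e_2=0$. By (5.1) and (5.3),

$$\mu R=O(\varepsilon^4W^4/M)=O(c_0^2\delta^2\varepsilon^2/M).$$

This is at most $\Delta/2$ when $c_0$ is small. ∎

We use two standard facts about Subset Sum. It is NP-complete, and the usual reduction maps a 3-CNF formula with $m$ variables and clauses in total to $O(m)$ integers of $O(m)$ bits [4]. The exponential time hypothesis (ETH) asserts that, for some $c'>0$, 3-SAT on $v$ variables has no $O(2^{c'v})$ algorithm. By the sparsification lemma [8] and this reduction, ETH implies that, for some $c''>0$, Subset Sum with $N$ integers of $O(N)$ bits has no $2^{c''N}N^{O(1)}$ algorithm. See [5, Chapter 14] for this type of deduction.

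**Theorem 5.3.** *There is $c>0$, depending only on $p$, with the following property. Fix $\kappa>\kappa_p$ and $a\in[0,1]$, and define $\delta$ by (1.3). The statements below hold for boxes $[0,b]$ of spread at most $\kappa$, and also for boxes $[-b,b]$ of spread at most $\kappa$.*

*(i) For every $n$, some instance has at least $2^{c\delta n}/(4n^6)$ proximal points of the same support size, no two of which are signed permutations of each other.*

*(ii) For rational data, finding a point within $\ell_\infty$ distance $1/3$ of some proximal point is NP-hard under polynomial-time Turing reductions.*

*(iii) Under ETH, the task in (ii) cannot be performed in time $2^{c\delta n}\mathcal L^{O(1)}$.*

*Proof.* For (i), use the construction with $\kappa_p+\delta$ in place of $\kappa$, and take $N=\lfloor c_0\delta n/2\rfloor$, $M=n-N$ and $w_i=i$. We require $c\le c_0/2$, so the claim is trivial if $N=0$.

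Over nonempty sets $I$, the triple $(|I|,\sum_Ii,\sum_Ii^2)$ takes at most $N^6$ values. Choose its most frequent value as $(k,T_1,T_2)$. Lemma 5.2 gives at least

$$\frac{2^N-1}{N^6}\ge\frac{2^{c_0\delta n/2}}{4n^6}$$

proximal points, all with support size $M+k$. The item bounds are distinct and exceed $1$, so the multiset of entries of $x_I$ determines $I$. This proves (i).

For (ii) and (iii), reduce $\delta$ by a factor of at most two so that $\kappa_p+\delta$ is rational, and use this number as $\kappa$. Let $(w_1,\dots,w_N;T_1)$ be a Subset Sum instance with $1\le T_1\le W$. Put $T_2=0$, and construct one proximal problem for each $k\in\{1,\dots,N\}$.

Take $M$ to be the least $2s$-th power of an integer that satisfies (5.1). Take $\varepsilon$ rational, of polynomial bit length, and within a factor of two of its upper bound. Then $b$ and $\mu$ are rational, and $n=O(N/\delta)$.

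Round each item datum $y_i$ to a rational number with error at most $\Delta/(8N)$. This takes polynomial time and keeps it in $(0,4]$. It changes $Q(x)-\frac12\|y\|_2^2$ by at most $3\Delta/16<\Delta/4$ throughout the box.

By Lemma 5.2(i), every proximal point of the rounded problem is some $x_I$. By Lemma 5.2(ii), if a subset of size $k$ has sum $T_1$, then every such $I$ has sum $T_1$. An approximation within distance $1/3$ reveals $I$, because each item coordinate is either $0$ or greater than $1$. Checking the $N$ returned sets therefore decides Subset Sum. This proves (ii).

An algorithm with the running time in (iii) would decide instances with $O(N)$-bit integers in time $2^{O(cN)}N^{O(1)}$. The constant in the exponent $O(cN)$ depends only on $p$. For small $c$, this contradicts ETH. ∎

The upper and lower counts also locate the transition when the spread varies with the dimension.

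**Corollary 5.4.** *Let $\nu_p(n,\kappa)$ be the largest cardinality of (1.1) over all $y$, all $\mu>0$ and all boxes in $\mathbb R^n$ of spread at most $\kappa$. Then $\nu_p(n,\kappa(n))$ is bounded by a polynomial in $n$ if and only if*

$$\kappa(n)\le\kappa_p+O\!\left(\frac{\log n}{n}\right).$$

*Proof.* Theorems 3.5(i) and 5.3(i) give

$$\frac{2^{c\delta n}}{4n^6}\le\nu_p(n,\kappa)\le n^C2^{C\delta n},$$

where the lower bound is trivial for $\delta=0$. Polynomial growth is therefore equivalent to $\delta n=O(\log n)$. ∎

## 6 Conclusion

On bounded boxes containing the origin, a polynomial-size candidate list for the $\ell_1/\ell_2$ proximity operator exists up to spread $4/3$ and for no larger fixed spread. For rational $p\in(0,2)$, the corresponding threshold is $\kappa_p$. Just beyond it, the worst-case number of proximal points is $2^{\Theta(\delta n)}$ up to polynomial factors, and under ETH so is the worst-case running time.

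The constants in the upper and lower exponents are not matched. The hardness result concerns the location of a proximal point, and its objective gap can be exponentially small in the input length. It does not exclude approximating the optimal value in time polynomial in the reciprocal of the error.
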